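# LSAM Without the Error Floor: Optimal Parallel Convergence on the Smoothed Sharpness-Aware Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape-Smoothed Sharpness-Aware Minimization (LSAM) seeks the modes of a density $\pi_{\rm LSAM}$, obtained by smoothing the Boltzmann distribution of the SAM loss. At a constant perturbation radius $\rho$, the existing guarantee is $4L^2\rho^2+O(\log T/\sqrt T)$. It covers one worker and bounds an inner residual. We give a sampler and an optimizer for which $n$ workers reach
$$\mathbb E\|\nabla\log\pi_{\rm LSAM}\|^2=\tilde O\big((nT)^{-2/3}+T^{-2}\big)$$
after $T$ parallel steps. There is no floor at any fixed radius, and we assume only a smooth loss that is bounded below and gradient noise of bounded variance. When the coupling parameter satisfies $\lambda\ge2L$, the constants are polynomial in the dimension, the inner residual obeys the same bound, and the rate is optimal up to logarithms.

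## 1 Introduction

Consider a smooth, possibly nonconvex loss $f(x)=\mathbb E_\xi f(x;\xi)$ on $\mathbb R^d$, accessed through stochastic gradients. Sharpness-Aware Minimization (SAM; Foret et al., 2021) evaluates the loss after an ascent step of radius $\rho$. Teng and Zhang (2025) convolve the Boltzmann distribution of this perturbed loss with a Gaussian kernel of variance $1/\lambda$. In their method, LSAM, workers sample around a center $y$, and a server moves $y$ along the estimated score $\nabla\log\pi_{\rm LSAM}(y)$.

Their convergence theory treats a one-worker recursion without sampling noise. For the residual $G_t=\nabla f(x_t)+\lambda(x_t-y_t)$ and a constant radius, their Theorem 3 gives
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le4L^2\rho^2+O\Big(\frac{\log T}{\sqrt T}\Big).\tag{1}$$
Their Theorem 4 and Corollary 6 remove the floor by sending $\rho$ to zero, which also removes the sharpness term from the objective. None of these results controls the score. Their distributed scheme takes a sampler and an optimizer as subroutines and comes with no rate.

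> Can a stationary point of $\pi_{\rm LSAM}$ be reached at a fixed radius, and how fast can $n$ workers reach it?

We answer both parts. The key fact is that samples drawn at one center determine the score throughout a ball whose radius is the kernel width. That radius does not shrink with the target accuracy $\varepsilon$, so the server needs new samples only $O(1/\varepsilon)$ times. The SAM perturbation enters through importance weights and leaves no persistent bias.

Our contributions are:

1. A floor-free guarantee for the score in $\tilde O(\varepsilon^{-1}+\varepsilon^{-3}/n)$ parallel steps, for all fixed $\rho,\lambda>0$, without sample-wise smoothness or bounded gradients.
2. A bound of $\tilde O(1+\varepsilon^{-2}/n)$ steps for the same algorithm on each fixed normalizable landscape.
3. A matching worst-case lower bound, valid under all the oracle assumptions of Teng and Zhang.

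## 2 Related Work

Stochastic SAM attains the SGD rate when its radius decays (Andriushchenko and Flammarion, 2022). At a constant radius it has a floor of order $L^2\rho^2$ (Si and Yun, 2023). Adly and Le (2026) identify the deterministic floor exactly and remove it by clipping the radius. For $\rho=0$, the LSAM landscape is the local entropy of Chaudhari et al. (2017), whose gradient García Trillos et al. (2019) estimate by importance sampling. The closest complexity bound we know is that of Naldi et al. (2026), who reach an $\varepsilon$-stationary point of the local entropy of a Lipschitz loss with $O(d^3\varepsilon^{-4})$ function values. Langevin inner loops for related log-partition objectives give $\tilde O(\varepsilon^{-6})$ (Wang, 2025; Xu and Zhu, 2025). The order $\varepsilon^{-3}$ is known for $\nabla f$ under sample-wise smoothness (Fang et al., 2018) and for Goldstein stationarity (Cutkosky et al., 2023). Both results use unbiased gradients of their objective, which our oracle does not supply.

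Our ingredients have precedents. Reweighting one sample over a neighborhood goes back to Geyer and Thompson (1992), and Carmon et al. (2023) use it for parallel convex optimization. We also use multilevel Monte Carlo (Giles, 2008), Picard iteration for parallel sampling (Shen and Lee, 2019; Anari et al., 2024), and the vector median of Nemirovski and Yudin (1983). The lower bound follows the sequential-discovery scheme of Carmon et al. (2020) and Arjevani et al. (2023). Their instances have dimension polynomial in $1/\varepsilon$, which is too large to match a bound polynomial in $d$. Low-dimensional lower bounds for exact gradient oracles are given by Ou (arXiv:2612.42959) and in arXiv:2612.39689. We need a noisy, parallel version for the score, and prove it directly.

**Remark 1.** Our guarantee is for the algorithm of Section 4, which keeps the sample-then-optimize structure of LSAM but weights and reuses its samples. Some change is necessary, because the recursion behind (1) need not drive the score to zero (Remark 2).

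## 3 Theoretical Analysis

### 3.1 Formulation

Let $f$ be $L$-smooth with $f_*=\inf f>-\infty$. Fix $\rho\ge0$ and $\gamma,\lambda>0$, and define
$$\nu(g)=\frac{\rho g}{\|g\|+\gamma},\qquad U(x)=f\big(x+\nu(\nabla f(x))\big),\qquad F(y)=-\log\mathbb E\,e^{-U(y+\zeta/\sqrt\lambda)},$$
where $\zeta\sim N(0,I)$. If $e^{-U}$ is integrable, then $\pi_{\rm LSAM}\propto e^{-F}$ and the score is $-\nabla F$. The function $F$ is defined even without integrability.

Fix a starting point $y_0$ and a bound $\Delta\ge f(y_0)-f_*$. Put $\mathcal S=\{y:F(y)\le F(y_0)\}$ and
$$\bar\Delta=2\Delta+2L\Big(\frac d\lambda+\rho^2\Big),\quad \Gamma=1+\sqrt\lambda\rho\Big(1+\frac{L\rho}\gamma\Big),\quad \chi=\begin{cases}e^{16+10L\rho^2},&\lambda\ge2L,\\ e^{84L\bar\Delta/\lambda},&\lambda<2L.\end{cases}$$

The *ideal sample* at a center $y$ is $W=(Z,R)$, where $Z=X-y$ and:

- If $\lambda\ge2L$, then $X$ has density proportional to $e^{-f(x)-\lambda\|x-y\|^2/2}$, and $R=U(X)-f(X)$.
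- If $\lambda<2L$, then $X\sim N(y,I/\lambda)$, and $R=U(X)-f(y)$.

**Theorem 1 (Score Reweighting).** Let $w_v=e^{\lambda\langle v,Z\rangle-R}$. For every $v\in\mathbb R^d$,
$$\nabla F(y+v)=\lambda\Big(v-\frac{\mathbb E[Zw_v]}{\mathbb E w_v}\Big).\tag{2}$$
If $y\in\mathcal S$ and $\|v\|\le\lambda^{-1/2}$, then $\|w_v\|_{L^4}^2\le\chi(\mathbb Ew_v)^2$.

**Remark 2.** Take $d=1$, exact gradients, and $f(x)=Lx^2/2$ for $x\ge0$, $f(x)=Lx^2/4$ for $x<0$. Started at $x_0=y_0=0$, the recursion behind (1) never moves, and $G_t=\nabla f(x_t)=0$. Yet $U(x)>U(-x)$ for all $x>0$, so $F'(0)>0$.

### 3.2 Convergence Rate

An *oracle call* at $x$ returns an unbiased estimate $g(x)=\nabla f(x;\xi)$ of $\nabla f(x)$. In one *parallel step*, each of $n$ workers makes at most one call. Workers may communicate between steps. Proofs are in Appendix B.

**Assumption 1 (Oracle conditions).** We keep the labels of Teng and Zhang.

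- (C1) $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.
- (C2) $f$ is $L$-smooth.
- (C3) Almost every $f(\cdot;\xi)$ is $L$-smooth.
- (C4) $\sup_x\mathbb E\|g(x)\|<\infty$.

Bound (1) requires (C1)–(C3). Our upper bounds require only (C1)–(C2).

**Theorem 2 (Convergence with Constant Perturbation and No Floor).** Assume (C1)–(C2), and let $0<\varepsilon\le\sqrt\lambda$ and $0<\beta<1$. Algorithm 1 uses at most $1+20\bar\Delta\sqrt\lambda/\varepsilon$ sampling rounds. Each round takes
$$\tilde O\Big(1+\frac{\chi^2\Gamma^2d^2(\sigma^2+\lambda d)}{n\varepsilon^2}\Big)$$
parallel steps. With probability at least $1-\beta$, both of the following hold:

1. The output satisfies $\|\nabla F(\hat y)\|\le\varepsilon$ and $F(\hat y)\le F(y_0)$.
2. The number of rounds is at most the largest cardinality $\mathcal N$ of a $\lambda^{-1/2}$-separated subset of $\mathcal S$.

Here $\tilde O$ hides an absolute constant times a fixed power of
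$$\iota=\log\big(\chi+\Gamma+d+\bar\Delta+\sigma/\sqrt\lambda+\sqrt\lambda/\varepsilon+1/\beta\big).$$

**Corollary 3 (Rates).** Assume (C1)–(C2), and treat $d,L,\sigma,\Delta,\lambda,\rho,\gamma$ as constants.

(a) Within $T$ parallel steps one can compute $\hat y$ with
$$\mathbb E\|\nabla F(\hat y)\|^2=\tilde O\big((nT)^{-2/3}+T^{-2}\big).$$

(b) If $\lambda\ge2L$, one can also compute $\hat x$ such that $\mathbb E\|\nabla f(\hat x)+\lambda(\hat x-\hat y)\|^2$ obeys the same bound.

(c) If $e^{-U}$ is integrable, then $\mathcal N<\infty$. With probability at least $1-\beta$, Algorithm 1 then reaches accuracy $\varepsilon$ in $\tilde O(\mathcal N(1+\varepsilon^{-2}/n))$ steps, without knowing $\mathcal N$.

**Theorem 4 (Optimality).** Fix positive $L,\sigma,\Delta,\lambda,\rho,\gamma,\alpha$. For all small enough $\varepsilon$ there is a dimension $d=O(\log^2(1/\varepsilon))$ with the following property. Let a randomized algorithm use $n\le\varepsilon^{-\alpha}$ workers and
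$$T\le d^{-11}\big(\varepsilon^{-1}+\varepsilon^{-3}/n\big)$$
parallel steps. Then some instance satisfying (C1)–(C4), with $f(0)-f_*\le\Delta$ and $e^{-U}$ integrable, has
$$\Pr(\|\nabla F(\hat y)\|>\varepsilon)\ge3/4.$$
This holds even if the algorithm may reuse samples and observe the values $f(x;\xi)$.

For $\lambda\ge2L$, Theorem 2 is polynomial in $d$, so the two theorems match up to powers of $\log(1/\varepsilon)$. No bound polynomial in $d$ can improve either exponent in Corollary 3(a).

**Remark 3.** Bound (1) is dimension-free, whereas our constants depend on $d$. They are also exponential in $L\rho^2$ and, when $\lambda<2L$, in $L\bar\Delta/\lambda$. We do not claim that these dependences are optimal.

## 4 Algorithm

From here on we take $\lambda=1$, except in the proof of Theorem 4. This loses no generality. Replacing $f$ by $f(\cdot/\sqrt\lambda)$ changes $(L,\sigma,\rho,\gamma,\varepsilon)$ to $(L/\lambda,\sigma/\sqrt\lambda,\rho\sqrt\lambda,\gamma/\sqrt\lambda,\varepsilon/\sqrt\lambda)$ and preserves $\bar\Delta,\Gamma,\chi$. Every call uses a fresh sample. The integers $B_0,S,J$ and the odd integers $K,K'$ are set in Lemmas 7 and 8.

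For an odd number of vectors, $\mathrm{Med}$ returns one whose median distance to the vectors in the list is smallest.

### 4.1 Langevin Dynamics for Sampling

A *level-$j$ sample* $W_j$ approximates $W$. Put $B=2^jB_0$, $\eta=1/B$ and $N=SB$.

**Position.** If $L\le1/2$, the *seed* is the path $O_t=\sqrt2\int_0^te^{-(t-s)}d\mathsf B_s$ on $[0,S]$, where $\mathsf B$ is a Brownian motion. Only its values on a finite grid are needed. Put $a_m=e^{-(m-1)\eta}-e^{-m\eta}$. Starting from $x_k^0=y$, perform $S$ sweeps
$$x_k^{i+1}=y+O_{k\eta}-\sum_{l=0}^{k-1}a_{k-l}\,g(x_l^i),\qquad0\le k\le N,\tag{3}$$
with one call for each pair $(i,l)$. Set $\hat X=x_N^S$ and $x^\circ=\hat X$.

If $L>1/2$, the seed is $\zeta\sim N(0,I)$. Set $\hat X=y+\zeta$ and $x^\circ=y$.

**Weight.** Let $\hat g$ be the mean of $B$ calls at $\hat X$. Set
$$u=\hat X+\nu(\hat g)-x^\circ,\qquad\hat R=\frac1B\sum_{b=1}^B\langle g(x^\circ+bu/B),u\rangle.$$

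Run both steps $K'$ times with the same seed. Let $W_j$ be the $\mathrm{Med}$ of the resulting pairs $(\hat X-y,\hat R)$.

### 4.2 Acceleration by Sample Reuse

Write $\Psi_v(z,r)=e^{\langle v,z\rangle-r}(1,z)$. For each $j=0,\dots,J$, a *block* draws $2^{J-j}$ independent seeds. From each seed it computes $W_j$ and, if $j\ge1$, also $W_{j-1}$. With the convention $\Psi_v(W_{-1})=0$, define
$$(\hat A_0,\hat A_1)=\sum_{j=0}^J2^{j-J}\sum_{\text{seeds of level }j}\big[\Psi_v(W_j)-\Psi_v(W_{j-1})\big]\in\mathbb R\times\mathbb R^d.$$
The block estimates $\nabla F(y+v)$ by $v-\hat A_1/\hat A_0$, or by $0$ if $\hat A_0=0$.

A *sampling round* at $y$ generates $K$ independent blocks. Let $\hat H_y(v)$ be the $\mathrm{Med}$ of their estimates. Evaluating $\hat H_y$ at a new $v$ takes no further calls.

**Algorithm 1 (Reweighted LSAM).** Let $\mathcal G=y_0+\frac{\varepsilon}{16\sqrt d}\mathbb Z^d$. Start at $y=y_0$ with no stored centers, and repeat:

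1. If no stored center is within distance $1$ of $y$, run a sampling round at $y$ and store it.
2. Choose a stored center $y'$ within distance $1$ of $y$, and set $\hat H=\hat H_{y'}(y-y')$.
3. If $\|\hat H\|\le\varepsilon/2$, or if $\lfloor128\bar\Delta/\varepsilon^2\rfloor$ moves have been made, return $\hat y=y$.
4. Move to a point of $\mathcal G$ nearest to $y-\frac\varepsilon8\hat H/\|\hat H\|$.

### 4.3 Distributed Training

A round consists of at most $S+2$ batches of calls: one for each sweep and two for the weights. All query points of a batch are known when it starts. A round with $Q$ calls therefore takes at most $S+2+Q/n$ parallel steps. Within a batch, calls can be handed asynchronously to whichever worker is free. The assignment and the order of completion do not affect the output.

## 5 Conclusion

Stationary points of the LSAM landscape can be reached at any fixed radius, at a rate faster than that of SGD. For $\lambda\ge2L$, the worst-case parallel complexity is $\varepsilon^{-1}+\varepsilon^{-3}/n$, up to logarithms and polynomial factors in $d$. These results count oracle calls. We have not tested the method on neural networks, where the dimension factors would need to be reduced.

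## Appendix A. Additional Theorems

The letter $C$ denotes absolute constants. We use three standard facts.

**Concentration** (see Bakry et al., 2014). Let $X$ have a density whose negative logarithm is $\frac12$-strongly convex with minimizer $x^*$. Then $\mathbb E\|X-x^*\|^2\le2d$, and for Lipschitz $\varphi$,
$$\mathbb Ee^{\varphi(X)-\mathbb E\varphi(X)}\le e^{\mathrm{Lip}(\varphi)^2}.\tag{4}$$
Hence $\|X-\mathbb EX\|_{L^4}\le C\sqrt d$ and $\Pr(\|X-x^*\|^2>C(d+u))\le e^{-u}$ for $u\ge0$.

**Growth.** If $\varphi\ge f_*$ satisfies the descent inequality with constant $L'$, then
$$\|\nabla\varphi\|^2\le2L'(\varphi-f_*),\qquad\varphi(x')-f_*\le2(\varphi(x)-f_*)+L'\|x'-x\|^2.\tag{5}$$

**Medians.** If more than half of the vectors are within $\delta$ of a point, then their $\mathrm{Med}$ is within $3\delta$ of it. Indeed, the selected vector has a majority within $2\delta$ of itself, and two majorities intersect. If $K$ independent vectors are each within $\delta$ with probability at least $3/4$, then by Hoeffding's inequality the premise fails with probability at most $e^{-K/8}$.

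**Lemma 5 (Basic bounds).** Let $q(x|y)\propto e^{-U(x)-\|x-y\|^2/2}$.

- (a) $F\ge f_*$, $\nabla F(y)=y-\mathbb E_qX$, and $\nabla^2F\preceq I$.
- (b) $\mathbb EU(y+\zeta)-f_*\le2(f(y)-f_*)+2L(d+\rho^2)$, and $F(y_0)-f_*\le\bar\Delta$.
- (c) For $y\in\mathcal S$, $f(y)-f_*\le\max\{2,8L\}(\bar\Delta+d)+2L\rho^2$.
- (d) For all $x,g$, $|f(x+\nu(g))-U(x)|\le2\rho(1+L\rho/\gamma)\|g-\nabla f(x)\|$.

**Proposition 6 (Score and gradient).** Let $b=L\rho(3+2L\rho/\gamma)$. For any $\lambda\ge4L$ and any $y$,
$$\|\nabla f(y)\|\le2\|\nabla F(y)\|+3b+3L\sqrt{d/\lambda}.$$

**Lemma 7 (Sampler accuracy).** For each constant $c_1\ge1$ one can choose $S,K'=O(\iota)$ and $B_0=O(\iota^2\Gamma^2(d+\sigma^2))$ as follows. For $y\in\mathcal S$, the seed can be coupled with an ideal sample $W$ so that, for every $j\le c_1\iota$,
$$\Pr(\|W_j-W\|>2^{-j/2})\le e^{-c_1\iota}.$$

**Lemma 8 (Accuracy on a ball).** One can choose $2^J=O(\iota\chi^2d/\varepsilon^2)$ and $K=O(d\iota)$ as follows. For $y\in\mathcal S$, with probability at least $1-\beta/(1+20\bar\Delta/\varepsilon)$, every $v$ with $\|v\|\le1$ and $y+v\in\mathcal G$ satisfies
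$$\|\hat H_y(v)-\nabla F(y+v)\|\le\frac\varepsilon{32}\big(1+\|\nabla F(y+v)\|\big).\tag{6}$$

The last lemma supplies the hard instance. Fix integers $\ell\ge66$, $k\ge1$ and $d\ge1+4k(\lfloor\log_2\ell\rfloor+1)$. Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$.

For each $0\le j\le\log_2\ell$, reserve four *registers* of $k$ coordinates of $z$, all disjoint. Assign them cyclically to the integers $t\in[1,\ell]$ of 2-adic valuation $j$. A *key* $u_t$ has entries $\pm1$ on the register of $t$ and zero elsewhere. A point *matches* key $t$ if $z_iu_{t,i}>0$ throughout that register. Put $\kappa=1000$ and
$$h_0(s,z)=|s|+2\kappa(\|z\|_\infty-1-4s_+)_+.$$

**Lemma 9 (Hidden path).** For each choice of keys there are a $C$-Lipschitz function $h$ and functions $h^{(0)},\dots,h^{(\ell)}$, with $h^{(m)}$ depending only on $u_1,\dots,u_m$, such that:

- (a) $|h-h_0|\le2(\ell+\kappa)$ and $h(0)=-2\kappa$.
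- (b) If $m\le\ell-33$ and $x$ matches no key $t>m$, then $h(x)=h^{(m+33)}(x)$ and $|h(x)-h^{(m)}(x)|\le C$.
- (c) If $x$ matches no key $t>\ell-33$, then some $v$ with $\|v\|\le5\sqrt d$ satisfies $\langle\nabla h(x'),v\rangle\ge1$ for almost all $x'$ with $\|x'-x\|_\infty\le1/8$.

## Appendix B. Proofs

### B.1 Proofs for Section 3.1

**Proof of Lemma 5.** (a) Since $U\ge f_*$, we have $F\ge f_*$ and may differentiate under the Gaussian integral. This gives the gradient formula and $\nabla^2F=I-\mathrm{Cov}_q(X)$.

(b) Apply (5) to $f$, using $\|\nu\|\le\rho$. The second claim follows from Jensen's inequality.

(c) With $m=\max\{2,8L\}$, (5) gives
$$f(y)-f_*-2L\rho^2\le m\big(U(y+\zeta)-f_*+\|\zeta\|^2/4\big).$$
Since $\mathbb Ee^{\|\zeta\|^2/4}=2^{d/2}$, we obtain $F(y)-f_*\ge(f(y)-f_*-2L\rho^2)/m-d$. Now use (b).

(d) Put $g_0=\nabla f(x)$. The triangle inequality gives $\|\nu(g)-\nu(g_0)\|\le2\rho\|g-g_0\|/(\|g_0\|+\gamma)$. On the ball of radius $\rho$ about $x$, the function $f$ is $(\|g_0\|+L\rho)$-Lipschitz. Multiply the two bounds. ∎

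**Proof of Theorem 1.** In both cases, the density of $X$ multiplied by $w_v$ is proportional to $q(\cdot|y+v)$. Lemma 5(a) gives (2).

Let $L\le1/2$, so that (4) applies to $X$. By smoothness, $R$ is within $L\rho^2/2$ of $\rho\|\nabla f(X)\|^2/(\|\nabla f(X)\|+\gamma)$. The map $s\mapsto s^2/(s+\gamma)$ is 1-Lipschitz on $[0,\infty)$. Hence $\log w_v$ is within $L\rho^2/2$ of a $(1+L\rho)$-Lipschitz function $\varphi(X)$. By (4) and Jensen's inequality,
$$\|w_v\|_{L^4}\le e^{\mathbb E\varphi+L\rho^2/2+4(1+L\rho)^2},\qquad\mathbb Ew_v\ge e^{\mathbb E\varphi-L\rho^2/2}.$$
The squared ratio is at most $e^{2L\rho^2+16+16L^2\rho^2}\le\chi$.

Let $L>1/2$, and put $D=f(y)-f_*$. Here $\bar\Delta\ge d$, so Lemma 5(c) gives $D\le18L\bar\Delta$. Since $R\ge-D$, we have $\|w_v\|_{L^4}\le e^{D+2}$. Lemma 5(b) gives $\mathbb ER\le D+\bar\Delta$, so $\mathbb Ew_v\ge e^{-D-\bar\Delta}$. The squared ratio is at most $e^{4D+4+2\bar\Delta}\le\chi$. ∎

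**Proof of Proposition 6.** Rescale to $\lambda=1$, so that $L\le1/4$. For $\|u\|\le\rho$, the map $x\mapsto f(x+u)-f(x)$ is $L\rho$-Lipschitz. With Lemma 5(d), this shows that $U-f$ is $b$-Lipschitz. Thus, almost everywhere,
$$\|\nabla U(x)-\nabla f(y)\|\le b+L\|x-y\|.$$
Integration by parts gives $\nabla F(y)=\mathbb E_q\nabla U(X)$ and $\mathbb E_q\langle X-y,\nabla U(X)+X-y\rangle=d$.

Put $s^2=\mathbb E_q\|X-y\|^2$. Then $s^2\le d+(\|\nabla f(y)\|+b)s+Ls^2$, so $s\le\sqrt{2d}+2(\|\nabla f(y)\|+b)$. Substitute this into $\|\nabla F(y)-\nabla f(y)\|\le b+Ls$ and rearrange. ∎

### B.2 Proofs for Section 3.2: Upper Bounds

**Proof of Lemma 7.** Take $B_0\ge4$. Steps 1–3 treat the case $L\le1/2$.

*Step 1: Coupling.* Let $X_t$ be the stationary solution of
$$dX_t=-(\nabla f(X_t)+X_t-y)\,dt+\sqrt2\,d\mathsf B_t,$$
and define $W$ from $X=X_S$. Variation of constants gives
$$X_t=y+e^{-t}(X_0-y)+O_t-\int_0^te^{-(t-s)}\nabla f(X_s)\,ds.\tag{7}$$
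The drift is $\frac32$-Lipschitz. It vanishes at a point $x^*$ with $\|x^*-y\|\le2\|\nabla f(y)\|$.

Let $\iota'=c_1\iota+\log(8N)$. By concentration, the Brownian maximal inequality and a union bound, the following hold with probability at least $1-e^{-c_1\iota}/2$:

- $\|X_{k\eta}-x^*\|\le C\sqrt{d\iota'}$ for all $k\le N$.
- $\mathsf B$ oscillates by at most $C\sqrt{\eta d\iota'}$ on each grid interval.

Condition on a pair $(X_0,\mathsf B)$ in this event. Put
$$M=\max_{k\le N}\|X_{k\eta}-y\|,\qquad\omega=\max_{k<N}\sup_{0\le t\le\eta}\|X_{k\eta+t}-X_{k\eta}\|.$$
The equation for $X_t$ gives $\omega\le\frac32\eta(C\sqrt{d\iota'}+\omega)+C\sqrt{\eta d\iota'}$, so $\omega\le C\sqrt{\eta d\iota'}$. Lemma 5(c) and (5) give $M\le e^{C\iota}\sqrt{\iota'}$.

*Step 2: Position error.* Let $e_k^i$ be the conditional $L^2$ norm of $x_k^i-X_{k\eta}$. Given the previous sweep, the oracle errors in a sweep are independent and centered. Also $\sum a_m\le1$ and $\sum a_m^2\le\eta$. Subtracting (7) from (3) therefore gives
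$$e_k^{i+1}\le Me^{-k\eta}+\frac12\sum_{l<k}a_{k-l}e_l^i+\frac\omega2+\sigma\sqrt\eta.$$
We have $\sum_ma_me^{m\eta/4}\le\frac43e^{\eta/4}\le\frac32$. Induction on $i$ yields
$$e_k^i\le2^{-i}M+4Me^{-k\eta/4}+\omega+2\sigma\sqrt\eta.$$
In particular, $\bar e:=e_N^S\le5Me^{-S/4}+\omega+2\sigma/\sqrt B$.

*Step 3: Weight error.* The sum $\hat R$ estimates $f(x^\circ+u)-f(x^\circ)$. Given $x^\circ$ and $u$, its quadrature error is at most $L\|u\|^2/B$ and its standard deviation is at most $\sigma\|u\|/\sqrt B$. Here $u=\nu(\hat g)$, so $\|u\|\le\rho$.

Replacing $\hat X$ by $X$ in $f(\hat X+u)-f(\hat X)$ costs at most $L\rho\|\hat X-X\|$. By Lemma 5(d), replacing $u$ by $\nu(\nabla f(X))$ then costs at most $2\Gamma\|\hat g-\nabla f(X)\|$. The last norm is at most $L\bar e+\sigma/\sqrt B$ in $L^2$. So one repetition approximates $W$ with conditional $L^2$ error at most
$$C\Gamma\Big(Me^{-S/4}+\sqrt{(d\iota'+\sigma^2)/B}\Big)+\Gamma^2/B.$$
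We have $\iota'=O(\iota)$, and the constants in $S$ and $B_0$ enter $\iota'$ only through their logarithms. Taking those constants large makes the error at most $2^{-j/2}/6$.

*Step 4: The case $L>1/2$.* Take $X=\hat X$. With probability at least $1-e^{-c_1\iota}/2$, the seed satisfies $\|\zeta\|+\rho=O(\Gamma\sqrt{d\iota})$, and this quantity bounds $\|u\|$. The quadrature bounds and Lemma 5(d) give conditional $L^2$ error
$$O\big(L\Gamma^2d\iota/B+\sigma\Gamma\sqrt{d\iota/B}\big).$$
In this case $d\le2Ld\le\bar\Delta\le\log\chi\le\iota$. So the stated $B_0$ again makes the error at most $2^{-j/2}/6$.

*Step 5: Amplification.* Under the conditioning, the $K'$ repetitions are independent. Each is within $2^{-j/2}/3$ of $W$ with probability at least $3/4$. The median bound completes the proof. ∎

**Proof of Lemma 8.** For the analysis, replace each $W_j$ by its ideal sample $W$ whenever $\|W_j-W\|>2^{-j/2}$. A round has at most $4K2^J=e^{O(\iota)}$ samples. By Lemma 7 with $c_1$ large, the probability of any replacement is at most half the allowed failure probability. The modified blocks are still independent, and we work with them from now on.

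Fix $v$ with $\|v\|\le1$. Write
$$H=\nabla F(y+v),\qquad\bar w=\mathbb Ew_v,\qquad m=\mathbb E[Zw_v]/\bar w=v-H.$$
Theorem 1 and the Cauchy–Schwarz inequality give $\|m-\mathbb EZ\|\le C\sqrt{\chi d}$. Hence $\|Z\|_{L^4}\le C\sqrt{\chi d}\,(1+\|H\|)$, and
$$\|w_v\|_{L^2}\le\sqrt\chi\,\bar w,\qquad\big\|(1+\|Z\|)w_v\big\|_{L^2}\le C\chi\sqrt d\,(1+\|H\|)\bar w.\tag{8}$$

If $\|W'-W\|\le\delta\le1$, the scalar and vector parts of $\Psi_v(W')-\Psi_v(W)$ have norms at most $C\delta w_v$ and $C\delta(1+\|Z\|)w_v$. Every level-$j$ summand, including those with $j=0$, thus obeys these bounds with $\delta=2^{-j/2}$.

The means telescope to $\mathbb E\Psi_v(W_J)$, and level $j$ averages $2^{J-j}$ independent terms. Put $\vartheta^2=(J+1)2^{-J}$. Adding the squared bias to the variances and using (8), we get
$$\|\hat A_0-\bar w\|_{L^2}\le C\vartheta\sqrt\chi\,\bar w,\qquad\|\hat A_1-m\bar w\|_{L^2}\le C\vartheta\chi\sqrt d\,(1+\|H\|)\bar w.$$
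With probability at least $7/9$, both errors are within three times these bounds. Whenever $\hat A_0\ge\bar w/2$,
$$\|\hat A_1/\hat A_0-m\|\le\frac2{\bar w}\big(\|\hat A_1-m\bar w\|+\|m\|\,|\hat A_0-\bar w|\big).$$
Choose the least $J$ for which $\vartheta$ is below a small enough constant times $\varepsilon/(\chi\sqrt d)$. Then a block has error at most $\varepsilon(1+\|H\|)/96$ with probability at least $3/4$.

By the median bound, (6) fails at $v$ with probability at most $e^{-K/8}$. A unit ball contains at most $(1+32\sqrt d/\varepsilon)^d=e^{O(d\iota)}$ grid points. A union bound finishes the proof. ∎

**Proof of Theorem 2.**

*Step 1: Cost.* Rounding moves a point by at most $\varepsilon/32$, so a move has length at most $5\varepsilon/32$. The whole path therefore has length at most $20\bar\Delta/\varepsilon$. Stored centers lie on this path and are more than $1$ apart. This gives the bound on the number of rounds.

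A level-$j$ sample costs at most $K'(S+2)2^jB_0$ calls. A round thus costs
$$Q\le2K(J+1)2^JK'(S+2)B_0=\tilde O\big(\chi^2\Gamma^2d^2(d+\sigma^2)/\varepsilon^2\big).$$
Section 4.3 converts this into parallel steps.

*Step 2: Descent.* Suppose (6) holds at the current point $y$, and put $H=\nabla F(y)$. Recall that $\varepsilon\le1$. If $\|\hat H\|\le\varepsilon/2$, then $\|H\|\le17\varepsilon/31\le\varepsilon$.

Otherwise $\|H\|\ge15\varepsilon/33\ge\varepsilon/3$, and (6) gives $\|\hat H-H\|\le\|H\|/8$. Hence $\langle H,\hat H\rangle/\|\hat H\|\ge\frac34\|H\|$. By Lemma 5(a), the next point $y^+$ satisfies
$$F(y^+)-F(y)\le-\frac{3\varepsilon}{32}\|H\|+\frac\varepsilon{32}\|H\|+\frac12\Big(\frac{5\varepsilon}{32}\Big)^2\le-\frac{\varepsilon^2}{128}.$$

*Step 3: Conclusion.* As long as no round has violated (6), all iterates lie in $\mathcal S$. Lemma 8 then applies to the next round, conditionally on the past. So with probability at least $1-\beta$, no round violates (6).

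On this event the centers form a 1-separated subset of $\mathcal S$, which proves claim 2. The algorithm also stops with $\|\hat H\|\le\varepsilon/2$. Otherwise one move beyond the cap would bring the total decrease above $\bar\Delta$, contradicting Lemma 5(a)–(b). This proves claim 1. Undoing the rescaling gives the stated bounds. ∎

**Proof of Corollary 3.** (a) Take $\beta=\varepsilon^4/2$. We always have $\|\hat y-y_0\|\le20\bar\Delta/\varepsilon$, so (5) applied to $F$ gives $\|\nabla F(\hat y)\|^2=O(\varepsilon^{-2})$. Hence $\mathbb E\|\nabla F(\hat y)\|^2=O(\varepsilon^2)$ after $\tilde O(\varepsilon^{-1}+\varepsilon^{-3}/n)$ steps. Solve for $\varepsilon$.

(b) Starting at $\hat y$, iterate $x\leftarrow\hat y-\hat g(x)$, where $\hat g$ averages $1+\lceil\sigma^2/\varepsilon^2\rceil$ calls. Let $x^*$ be the zero of $x\mapsto\nabla f(x)+x-\hat y$. The conditional $L^2$ distances to $x^*$ satisfy $e_{i+1}\le e_i/2+\varepsilon$, and $e_0\le2\|\nabla f(\hat y)\|=O(1/\varepsilon)$. After $O(\log(1/\varepsilon))$ iterations, $e_i\le3\varepsilon$. The residual has norm at most $\frac32\|x-x^*\|$.

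(c) The function $e^{-F}$ is the convolution of an integrable function with a Gaussian density, so it vanishes at infinity. Thus $\mathcal S$ is bounded and $\mathcal N<\infty$. Apply claim 2 of Theorem 2. ∎

### B.3 Proofs for Section 3.2: Lower Bound

**Proof of Lemma 9.**

*Step 1: Construction.* For $t$ of valuation $j$, put $\Lambda_t=2^{j+1}$. Define
$$c(s)=\sum_{t=1}^\ell\big(\min\{s-t,\;4\Lambda_t-(s-t)\}\big)_+u_t,\qquad r=\|z-c(s)\|_\infty.$$
Terms that share a register have supports with disjoint interiors. So each coordinate of $c$ is 1-Lipschitz. The value $c(s)$ depends only on keys $t<s$.

For $t\ge1$, put $\theta_{t,i}=1/4$ on the register of $t$ and $\theta_{t,i}=2$ elsewhere. Put $u_0=0$, $\theta_{0,i}=4$ and $\Lambda_0=\infty$. For $0\le t\le\ell$, on the half-space $a:=s-t\ge0$, define the *piece*
$$V_t=t-\kappa E_t,\qquad E_t=D_t+(a-\Lambda_t)_+,$$
$$D_t=\max_i\big(|z_i-c_i(t)-au_{t,i}|-1-\theta_{t,i}a\big)_+.$$
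On all of $\mathbb R^d$, define the *core* piece
$$V_*=s+\kappa-\kappa E_*,\qquad E_*=(r-1)_++(s-\ell)_+.$$

Let $V(x)$ be the maximum of the pieces defined at $x$, and call a maximizing piece *active*. Set $h=s-2V$. Define $V^{(m)}$ and $h^{(m)}$ in the same way, using only $V_0,\dots,V_m$ and the core restricted to $s\le m+1$.

At $s=t$ we have $V_t=V_*-\kappa$. Hence $h$ is continuous and piecewise linear. Its gradient has at most two nonzero entries, each bounded, so $h$ is $C$-Lipschitz.

*Step 2: Four facts.* For fixed $s$, the set $\{D_t=0\}$ is a box. The first three facts follow directly from the definitions.

- (F1) If $a\le2\Lambda_t$, this box contains the $\ell_\infty$ ball of radius $1+a/4$ about $c(s)$.
- (F2) For $t\ge1$, $r\le D_t+1+4a$.
- (F3) If $D_0>0$, then $D_t\ge D_0+s$ for $t\ge1$, and $r-1\ge D_0+3s$. If also $s\ge1$, only $V_0$ is active.
- (F4) If $s\ge0$ and $D_0=0$, then $s-V\le16(1+r+(s-\ell)_+)$.

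To prove (F4), let $2^j$ be the least power of two that is at least $\max\{1,4r,s-\ell\}$. Choose the multiple $t$ of $2^j$ with $2^j\le s-t<2^{j+1}$. Then $t\le\ell$. If $t\ge1$, (F1) gives $E_t=0$. If $t\le0$, then $V\ge V_0=0\ge t$. In both cases $s-V<2^{j+1}$, which gives (F4).

For $s\ge0$ we have $h_0=s-2V_0$, and (F3) gives $0\le V-V_0\le\ell+\kappa$. For $s\le0$ we have $h=h_0-2\kappa$. This proves (a).

*Step 3: Active pieces.* Call $x$ *near* if $r<10$ and $s<\ell+3$. A near point with $s\ge33$ matches a key $t>s-32$. To see this, take the multiple $t$ of 16 with $16\le s-t<32$. On its register, $c(s)=(s-t)u_t$.

Suppose $V_t$ is active, with $t\ge1$. By (F2)–(F4),
$$\kappa E_t\le16(2+E_t+5a),\qquad\text{so}\qquad E_t\le(1+a)/12.$$
This forces $a<2\Lambda_t$, so (F1) applies. On the register of $t$ it gives $|z_i-au_{t,i}|\le13/12+a/3$. If $a\ge2$, then $x$ matches key $t$. If $a<2$, then $x$ is near, by (F2).

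Suppose the core is active and $s\ge1$. Then (F3) and (F4) give $\kappa E_*-\kappa\le16(2+E_*)$, so $E_*<2$. Thus $x$ is near and $s<\ell+2$.

Now let $x$ match no key $t>m$, and suppose $V(x)>V^{(m)}(x)$. By the above, $x$ is near and $m+1\le s<m+33$. Hence $V=V^{(m+33)}$ at $x$. Moreover $V\le s+\kappa$, while $V^{(m)}\ge V_m\ge m-\kappa(r+3\cdot33)$. If instead $V(x)=V^{(m)}(x)$, both claims follow from $V^{(m)}\le V^{(m+33)}\le V$. This proves (b).

*Step 4: Slope.* At $x$, put $\varsigma_i=\mathrm{sign}(z_i-c_i(s))$ and $v^\pm=(\pm1,5\varsigma)$. Passing from $x$ to $x'$ changes each $z_i-c_i(s)$ by at most $1/4$. The following statements hold for almost every $x'$.

Suppose a piece $V_t$ is active at $x'$, with $D_t>0$. By (F1), the coordinate $i$ attaining $D_t$ has $|z_i'-c_i(s')|>1$. So $\nabla D_t$ has entry $\varsigma_i$ in position $z_i$, and an $s$-entry of size at most 4. Hence $\langle\nabla D_t,v^+\rangle\ge0$. It follows that $\langle\nabla h,v^+\rangle\ge1$ wherever some $V_t$ is active.

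Similarly, $\langle\nabla(r-1)_+,v^\pm\rangle\ge4$ wherever $r(x')>1$. There are four cases.

- If $r(x)>3/2$, then $r(x')>1$. The vector $v^+$ works for the core as well.
- If $s\ge\ell+3$, the core is inactive at $x'$, and $v^+$ works.
- If $r(x)\le3/2$ and $s<\ell-1$, then $V_*(x')\ge s'+\kappa/4$. Only the core is active, and $v^-$ works.
- Otherwise $x$ is near and $s\ge\ell-1$. It then matches a key $t>\ell-33$, which is excluded.

This proves (c). ∎

**Proof of Theorem 4.**

*Step 1: The instance.* Set
$$k=\lceil(\alpha+6)\log_2(1/\varepsilon)\rceil,\qquad d=1+4k(\lceil\log_2(1/\varepsilon)\rceil+1),$$
$$A=20\varepsilon d^{7/2},\qquad\ell=\lfloor\Delta/(4A)\rfloor,\qquad M=4(\ell+\kappa).$$
For small $\varepsilon$ we have $66\le\ell\le1/\varepsilon$ and $AM\le2\Delta$. Draw the keys independently and uniformly.

Choose a smooth $\psi_1\ge0$ supported in $(-1/8,1/8)$, with integral $1/4$ and
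$$\psi_1\le1+1/d,\qquad|\psi_1'|\le Cd,\qquad|\psi_1''|\le Cd^2.$$
Put $\psi(x)=\prod_i\psi_1(x_i)$. Then $\phi=4^d\psi$ is a probability density, $\|\nabla\psi\|\le Cd^{3/2}$, and $\|\nabla^2\psi\|\le Cd^3$. Define
$$f(x)=A\,(h*\phi)(x/d^3).$$
Lemma 9(a) gives $f(0)-f_*\le A(2\ell+C)\le\Delta$. It also shows that $f$ grows linearly, so $e^{-U}$ is integrable.

The smoothness constant of $f$ is at most $CAd^{3/2}/d^6=C\varepsilon/d$. If $y/d^3$ matches no key $t>\ell-33$, Lemma 9(c) gives $\|\nabla f(y)\|\ge4\varepsilon$. Proposition 6, applied with this smoothness constant, then gives $\|\nabla F(y)\|>\varepsilon$ for small $\varepsilon$.

*Step 2: The oracle.* Put $\mu=(h-h_0)/M$, so that $|\mu|\le1/2$. A sample $\xi$ consists of a uniformly shifted copy of the lattice $\frac14\mathbb Z^d$ and independent signs $\xi_o$, of mean $\mu(o)$, at its points $o$. Set
$$f(x;\xi)=A\Big[(h_0*\phi)(x/d^3)+M\sum_o\xi_o\,\psi(x/d^3-o)\Big].$$
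Averaging over the signs and the shift gives $f(x)$. The bumps have disjoint supports, so
$$\|\nabla f(x;\xi)\|\le C\Delta d^{-3/2},\qquad\|\nabla^2f(x;\xi)\|\le C\Delta d^{-3}.$$
Thus the gradients are unbiased, and (C1)–(C4) hold for small $\varepsilon$.

Reveal all shifts to the algorithm. Each call then exposes at most one new sign, even when a sample is reused. It therefore suffices to consider algorithms that *probe* $n$ points $o$ per step and receive independent signs of mean $\mu(o)$.

*Step 3: A hybrid experiment.* Let $\mu_m$ be $(h^{(m)}-h_0)/M$, clipped to $[-1/2,1/2]$. By Lemma 9(b), there is a constant $C_0\ge1$ such that, at points matching no key $t>m$,
$$\mu=\mu_{m+33},\qquad|\mu-\mu_m|\le C_0/\ell.$$
Put $\tau=\ell^2/(2C_0^2)$. Consider $I=\lfloor\ell/33\rfloor-1$ epochs, each of $1+\lfloor\tau/n\rfloor$ steps. Their total length is $\Omega(\ell+\ell^3/n)$, which exceeds $T$ for small $\varepsilon$.

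In epoch $i$, write $m=33(i-1)$. Call a probe in this epoch *bad* if it matches a key $t>m$. The *hybrid* oracle answers with mean $\mu_{m+33}$, clipped to within $C_0/\ell$ of $\mu_m$. The true and hybrid experiments can be coupled to agree until the first bad probe. The hybrid history through epoch $i$ is independent of the keys $t>33i$.

*Step 4: Bad probes are rare.* Fix an epoch $i$. Define a *reference* experiment that follows the hybrid before epoch $i$ and answers with mean $\mu_m$ during it. Its probes are independent of the keys $t>m$. So it has a bad probe in epoch $i$ with probability at most $(n+\tau)\ell2^{-k}$.

This event does not depend on the answers in the last step of the epoch. It therefore involves at most $\tau$ answers from that epoch. For signs with means $a,a'\in[-1/2,1/2]$ and $|a-a'|\le C_0/\ell$, the likelihood ratio has second moment
$$1+\frac{(a-a')^2}{1-a'^2}\le1+\frac1\tau.$$
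By successive conditioning, the likelihood ratio of the hybrid to the reference experiment has second moment at most $e$. The Cauchy–Schwarz inequality bounds the hybrid probability of a bad probe in epoch $i$ by $\sqrt{e(n+\tau)\ell2^{-k}}$.

Since $33I\le\ell-33$, the rescaled hybrid output $\hat y/d^3$ matches a key $t>\ell-33$ with probability at most $\ell2^{-k}$. For small $\varepsilon$ we have $2^k\ge100\ell^3(n+\tau)$. Hence the rescaled true output matches such a key with probability at most
$$I\sqrt{e(n+\tau)\ell2^{-k}}+\ell2^{-k}<\frac14.$$
Some fixed choice of keys satisfies the same bound. Step 1 completes the proof. ∎
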